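# Two-Stage Estimation in Mixed Effects Compartment Models with Unidentifiable Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hierarchical compartment models in which only the central compartment is dosed and sampled. One individual's concentration curve cannot reveal how the other compartments are connected, or where the drug is eliminated. We show that independent random effects of unknown distribution remove this ambiguity: the law of the curve determines the network and the law of every volume and clearance. We prove this for all trees under an explicit condition on the means, and for all connected networks under a genericity condition on bounded laws. For trees we also construct a two-stage estimator that recovers the network, and we establish its asymptotic normality and the validity of its *recycled* version.

## 1 Introduction

Nonlinear mixed effects models describe repeated measurements on individuals who share a mechanism but differ in its parameters. In pharmacokinetics the mechanism is usually a system of compartments that exchange and eliminate a drug. The standard two-stage (STS) procedure fits each individual separately and averages the fitted parameters (Davidian and Giltinan (1995)). Boukai and Zhang (2019), building on Bar-Lev and Boukai (2015), studied this procedure and its randomly weighted, or *recycled*, version without assuming a distribution for the random effects.

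Their analysis presupposes that an individual's curve determines that individual's parameters. Consider, however, the biexponential curve of their simulations. It has four coefficients. The two-compartment system behind it has five parameters once both compartments may eliminate the drug, so plasma data cannot locate the elimination (see Berezhkovskiy (2004)). With more compartments the network is hidden as well. This raises a natural question. *Can the second stage recover what the first stage cannot, still without distributional assumptions?*

For a single individual, identifiability has been studied since Bellman and Åström (1970). Bortner et al. (2023) settled the case of trees with one input and one output. Such a model is generically locally identifiable exactly when it has at most one site of elimination and its input and output are at distance at most one.

That a population can be more identifiable than its members was observed by Shivva et al. (2013) and Lavielle and Aarons (2016). Janzén et al. (2018) gave symbolic methods for checking it. These analyses treat a specified model, with random effects from a specified family. Cassidy et al. (2025) gave a nonparametric numerical diagnostic. Distribution-free identification is classical for *linear* forms in independent variables (Kotlarski (1967), Székely and Rao (2000)). We know of no earlier theorem of this kind for compartment networks of arbitrary size, whether or not the network is known.

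In this paper we answer the question affirmatively, leaving both the network and the distributions unknown. Section 2 gives the model and Section 3 the estimation procedure. The main results are in Section 4. Section 5 has closed-form illustrations and counterexamples, and Section 6 has the proofs.

## 2 The Hierarchical (Population) Compartment Model

A *network* is a finite connected simple graph on $K$ compartments with a distinguished root $0$. Compartment $v$ has a volume $V_v>0$ and an elimination clearance $L_v\ge0$. Edge $e$ has an inter-compartmental clearance $Q_e>0$. After a unit dose into the root, the concentrations at time $x$ satisfy
$$
V_v\frac{dC_v}{dx}=-L_vC_v-\sum_{u\sim v}Q_{uv}(C_v-C_u),\qquad C_v(0)=\frac{\mathbf 1\{v=0\}}{V_0}.
$$
Put $\kappa_v=1/V_v$, $\theta=(\kappa,L,Q)$ and $f(x;\theta)=C_0(x)$. We observe
$$
y_{ij}=f(x_j;\theta_i)+\epsilon_{ij},\qquad x_j=jT/n,\quad j=1,\dots,n,\quad i=1,\dots,N.
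$$
The $\theta_i$ are i.i.d., and the errors are i.i.d. $(0,\sigma^2)$ and independent of the $\theta_i$.

A **population** is a network together with a law for $\theta$ whose coordinates are independent and have finite means, and under which each $Q_e$ has no atoms. The $V_v$ and $L_v$ may be constants. Two populations are *equivalent* if their curves $f$ have the same law. They are *isomorphic* if a root-preserving graph isomorphism matches all their parameter laws. A population is **identifiable** if every equivalent population, on any network, is isomorphic to it.

Let $V=\operatorname{diag}(V_v)$, and let $\Lambda$ be the $Q$-weighted graph Laplacian plus $\operatorname{diag}(L_v)$. A subscript $h$ deletes the row and column of the root. The Laplace transform of $f$ is $Z=M/A$, where
$$
A(z)=\det(z+V^{-1}\Lambda),\qquad B(z)=\det(z+V_h^{-1}\Lambda_h),\qquad M=\kappa_0B .
$$
For a neighbour $a$ of the root write $Q_a=Q_{0a}$. Let $\mathbf Q$ be the vector with these entries and zeros elsewhere. A Schur complement gives
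$$
\frac1{Z}=V_0z+D-\frac RB,\qquad D=L_0+\sum_aQ_a,\qquad 
\frac RB=\mathbf Q^{\mathsf T}(zV_h+\Lambda_h)^{-1}\mathbf Q=\sum_{j=1}^{K-1}\frac{r_j}{z+\lambda_j}, \tag{1}
$$
where $R$ is a polynomial, $\lambda_j>0$ and $r_j\ge0$.

Formula (1) shows how little one curve tells us. Attach to the root one leaf for each $r_j>0$, with $Q=r_j/\lambda_j$, $V=r_j/\lambda_j^2$ and $L=0$. Set $L_0=D-\sum r_j/\lambda_j$, which is nonnegative since it is a Schur complement of $\Lambda$. The resulting curve is again $f$. Thus *every curve is also that of a star with only central elimination*. This is the Foster form of circuit theory.

If the network is a tree, let $Z_a=M_a/A_a$ belong to the branch rooted at $a$, with the edge $0a$ removed. Then
$$
B=\prod_aP_a,\qquad \frac RB=\sum_a\frac{S_a}{P_a},\qquad P_a=A_a+Q_aM_a,\qquad S_a=Q_a^2M_a. \tag{2}
$$

Since $D$ can be read from the curve, we may reweight the population by it. For $t\ge0$ define
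$$
E_tF=E(e^{-tD}F)/E(e^{-tD}),\qquad m_a(t)=E_tQ_a .
$$
Under $E_t$ the parameters remain independent, and only the laws of $L_0$ and the $Q_a$ change. Dots denote derivatives in $t$. The $j$th cumulant of $Q_a$ under $E_t$ is $c_{aj}(t)=(-d/dt)^{j-1}m_a(t)$.

## 3 The Two-Stage Estimation Procedure

Suppose the network is an unknown tree of known size $K$. Suppose also that the parameters lie in a known compact box, with $\kappa$ and $Q$ bounded away from zero.

**On Stage I:** Fit each individual by least squares over all such trees and parameters. Retain only the coefficient vector $\hat\xi_i$ of the fitted polynomials $(A,M)$. Its true value is denoted by $\xi_i$.

**On Stage II:** Form $\hat\mu=N^{-1}\sum_i\mathbf F(\hat\xi_i)$, where $\mathbf F$ lists all monomials up to a degree depending only on $K$. Apply the following steps with $\hat\mu$ in place of $\mu=E\mathbf F(\xi_1)$, treating functions of $t$ as truncated Taylor series at $0$.

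1. For polynomials $F$ in $D$ and the coefficients of $B$ and $R$, compute $EF=E(\kappa_0^lF)/E\kappa_0^l$. Here $l$ is large enough that $\kappa_0^lF$ is a polynomial in $\xi$. This also yields $E_tF$.
2. For each root $\zeta(t)$ of $E_tB$, let $\rho(t)$ be the residue of $E_tR/E_tB$ there. Its *signature* is the value and first derivative at $t=0$ of $\dot\zeta/(\rho-\dot\zeta)$. Link roots whose signatures are within $N^{-1/4}$. Each connected group defines a branch $a$, and branches are ordered by their smallest roots.
3. Split the moments of $(B,R)$ under $E_t$ into those of the pairs $(P_a,S_a)$, by the linear solves of Lemma 5.
4. Let $\alpha_a(t)$ and $\beta_a(t)$ be the coefficients of $z^{\deg P_a-1}$ in $E_tP_a$ and $E_tS_a$. Compute
$$
m_a=\frac{\dot\beta_a+\ddot\alpha_a}{2\dot\alpha_a}. \tag{3}
$$
This gives the cumulants of $Q_a$. Subtracting them from those of $D$ gives those of $L_0$.
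5. Solve (2) for the moments of $(A_a,M_a)$, and repeat the steps within each branch.

The output is a tree and an estimate $\hat\eta$ of the vector $\eta$ of means and variances of all the $\kappa_v$, $L_v$ and $Q_e$. If a step is undefined, the output is arbitrary.

For the recycled version we use random weights of the kind considered by Chatterjee and Bose (2005) and Boukai and Zhang (2019).

**Assumption W:** The weights $w_{i1},\dots,w_{in}$ are nonnegative and exchangeable, with mean $1$, bounded variance and correlations $O(1/n)$, and are i.i.d. across $i$. The weights $u_i$ are i.i.d. and positive, with mean $1$ and variance $\tau^2\in(0,\infty)$. The two families are independent of each other and of $(\theta,\epsilon)$.

**On Stage I\*:** Repeat Stage I with the criterion $\sum_jw_{ij}(y_{ij}-f(x_j;\theta))^2$ to obtain $\hat\xi_i^*$.

**On Stage II\*:** Apply Stage II to $\hat\mu^*=\sum_iu_i\mathbf F(\hat\xi_i^*)/\sum_iu_i$, keeping the original groups, to obtain $\hat\eta^*$.

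## 4 Identifiability and Consistency of the Recycled Procedure

We begin with trees. Call the individual with parameter $E\theta$ the *typical individual*.

**Assumption A:** The network is a tree, and the typical individual's curve has $K$ distinct exponential terms.

By Lemma 1 below, this holds for Lebesgue-almost every value of $(EQ_e)$, whatever the other means. It always holds for a chain rooted at one end.

**Theorem 1.** *Every population satisfying Assumption A is identifiable.*

The theorem covers lognormal and truncated lognormal effects, and allows elimination from every compartment. Because whole laws are identified, so are the means and variances of the log-parameters whenever they exist.

The next result allows cycles. A complete graph has $K(K+3)/2$ parameters, against the $2K$ coefficients of a curve.

**Theorem 2.** *Consider a population with bounded $\theta$ on any network. If the moments $EQ_e^j$, over all edges $e$ and all $j\ge1$, are algebraically independent over the rationals, then the population is identifiable.*

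This moment condition holds almost surely after an arbitrarily small random perturbation. Multiply the law of each $Q_e$ by $1+\sum_{j\ge1}\chi_{ej}p_{ej}$. Here the $p_{ej}$ are its orthonormal polynomials, and the $\chi_{ej}$ are independent and uniform on sufficiently short intervals about $0$. The moments up to any order are an invertible affine function of the corresponding $\chi_{ej}$. They therefore have a joint density, and almost surely avoid the countably many rational hypersurfaces.

For estimation, define the *signature* of a law with cumulants $c_1,c_2,c_3$ as
$$
\left(c_2/c_1^2,\ (2c_2^2-c_1c_3)/c_1^3\right).
$$

**Assumption B:** In addition to Assumption A, the conditions of Section 3 hold, and edges from a common parent to different children have laws with different signatures.

Let $\Delta=|\det(f^{(j+l)}(0))_{0\le j,l<K}|$ and $\delta_n=E\min\{1,(\sqrt n\Delta)^{-1}\}$. By Kronecker's criterion, $\Delta>0$ exactly when $A$ and $M$ are coprime. Hence $\delta_n\to0$ by Lemma 1. For a chain rooted at one end, $\Delta$ is bounded below, and the growth condition in the next theorem is just $N=o(n)$.

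**Theorem 3.** *Suppose Assumption B holds and $N,n\to\infty$ with $N\delta_n^2\to0$. Then the estimated tree is correct with probability tending to one, and*
$$
\sqrt N(\hat\eta-\eta)\Rightarrow\mathcal N(0,\Sigma),
$$
*with $\Sigma$ as in (9).*

**Theorem 4.** *If Assumption W also holds, then, conditionally on the data,*
$$
\tau^{-1}\sqrt N(\hat\eta^*-\hat\eta)\Rightarrow\mathcal N(0,\Sigma)\quad\text{in probability}.
$$

Pólya's theorem then justifies recycled confidence intervals.

**Corollary 5.** *Under the conditions of Theorem 4, for each coordinate $k$ with $\Sigma_{kk}>0$,*
$$
\sup_s\left|P^*\big(\tau^{-1}\sqrt N(\hat\eta_k^*-\hat\eta_k)\le s\big)-P\big(\sqrt N(\hat\eta_k-\eta_k)\le s\big)\right|\overset p\to0 .
$$

We do not know whether the genericity conditions in Theorems 1 and 2 can be removed, and we give no rate of estimation for networks with cycles.

## 5 Implementation and Illustrations

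The illustrations below are exact. We have not studied finite-sample performance, which for deep trees depends on moments of high order.

### 5.1 Illustrating the Two-Compartment Case

Let $f(x)=a_1e^{-b_1x}+a_2e^{-b_2x}$. Then $\kappa_0=a_1+a_2$, and (1) gives
$$
D=\frac{a_1b_1+a_2b_2}{\kappa_0^2},\qquad \lambda=\frac{a_1b_2+a_2b_1}{\kappa_0},\qquad r=\frac{a_1a_2(b_1-b_2)^2}{\kappa_0^3}.
$$
These three quantities equal $L_0+Q$, $\kappa_1(L_1+Q)$ and $\kappa_1Q^2$, so one individual supplies three equations in four unknowns. In the population, when the moments exist, (3) becomes
$$
EQ=\frac{\operatorname{Cov}(D,r)-E[(D-ED)^2(\lambda-E\lambda)]}{2\operatorname{Cov}(D,\lambda)}.
$$
The other means follow:
$$
E\kappa_1=\frac{Er-\operatorname{Cov}(D,\lambda)}{(EQ)^2},\qquad EL_1=\frac{E\lambda}{E\kappa_1}-EQ,\qquad EL_0=ED-EQ .
$$
In particular, the mean peripheral elimination clearance can be estimated from plasma data alone.

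### 5.2 Illustrating the Role of the Assumptions

*Independence cannot simply be dropped.* By the Foster form, a star with dependent parameters imitates every population.

*The $Q_e$ must vary.* Suppose $Q$ is constant in Section 5.1 and $L_0\ge(\gamma-1)Q$ for some $\gamma>1$. Replace $(Q,V_1,L_0,L_1)$ by
$$
\big(\gamma Q,\ \gamma^2V_1,\ L_0-(\gamma-1)Q,\ \gamma^2(L_1+Q)-\gamma Q\big).
$$
This preserves both independence and every curve.

*It matters which parameters are independent.* In the usual rate constants, with $V_0=1$, the curve depends only on $(k_{12}+k_{10},\,k_{21}+k_{20},\,k_{12}k_{21})$. Take independent $X_1,X_2\sim\text{Gamma}(2,1)$ and $Y\sim\text{Uniform}(0,1)$. Let $(k_{12},k_{10},k_{21},k_{20})$ be either
$$
(YX_1,\ (1-Y)X_1,\ X_2,\ 0)\qquad\text{or}\qquad (X_1,\ 0,\ YX_2,\ (1-Y)X_2).
$$
Both vectors have independent coordinates, and both give $(X_1,X_2,YX_1X_2)$. Yet elimination is purely central in the first and purely peripheral in the second. Theorem 1 shows that volumes and clearances admit no such exceptional laws.

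## 6 Technical Details and Proofs

Primes refer to a second, equivalent population and never denote derivatives. A bar denotes evaluation at the mean parameters.

### 6.1 Technical Details and Proofs – the Tree Case

**Lemma 1.** *(i) The coefficients of $A$, $M$, $B$ and $DB-R$ are affine in each coordinate of $\theta$ separately.*

*(ii) For any fixed $(\kappa,L)$, the resultant of $A$ and $M$ is a nonzero polynomial in $Q$. For a chain rooted at one end, it has no zero with $Q>0$.*

*(iii) In any population, almost surely $B$ has simple roots and the curve determines $K,A,\kappa_0,D,B$ and $R$.*

*(iv) Under Assumption A, $\bar B$ has simple roots and each branch satisfies Assumption A.*

*Proof of Lemma 1.* Each $\kappa_v$ enters one row of $V^{-1}\Lambda$, and each $L_v$ or $Q_e$ enters through a matrix of rank one. Also $A=zB+\kappa_0(DB-R)$. This gives (i), which is also visible in the forest formulas of Bortner et al. (2023). The same identity shows that $A$ and $M$ are coprime exactly when $B$ and $R$ are.

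For (ii), first take a tree and suppose inductively that each pair $A_a,M_a$ is coprime. Then $P_a$ and $S_a$ are coprime for $Q_a>0$, which settles chains. Any given number is a root of $P_a$ for at most one value of $Q_a$. We can thus choose the $Q_a$ successively to make the $P_a$ pairwise coprime, and then $B$ and $R$ are coprime by (2). For a general network, set $Q_e=0$ off a spanning tree.

The $Q_e$ are independent and have no atoms, so $A$ and $M$ are almost surely coprime. In that case $Z$ determines them. Moreover $B$ has simple roots, because $R/B$ has only simple poles. This gives (iii).

Assumption A says that $\bar A$ and $\bar M$ are coprime, so $\bar B$ has simple roots. A common root of $\bar A_a$ and $\bar M_a$ would be common to $\bar B$ and $\bar R$. This gives (iv). Q.E.D.

By (iii), equivalent populations have the same $K$. We must also rule out that a network with cycles imitates a tree. The next two lemmas therefore allow the second network to be arbitrary.

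Let $b$ index the components left by deleting its root. Formula (1) is block diagonal over them, so $B'=\prod_bP_b'$ and $R'/B'=\sum_bS_b'/P_b'$. The pairs $(P_b',S_b')$ are independent under $E_t$. Write
$$
P_{a,t}=E_tP_a=\bar A_a+m_a(t)\bar M_a,\qquad P'_{b,t}=E_tP_b' .
$$
Under Assumption A, choose $I=[0,t_0)$ on which $E_tB$ has simple roots.

**Lemma 2.** *Under Assumption A, each component $b$ is joined to the root by exactly one edge. The components can be matched with the branches $a$ so that $P_{a,t}=P'_{b,t}$ on $I$, and so that $Q_a$ and $Q'_b$ have the same law.*

*Proof of Lemma 2.* By Lemma 1(i), the function $W_t=E_t(DB-R)/E_tB$ equals $D-R/B$ evaluated at $E_t\theta$. It is common to both populations, and in the tree
$$
W_t(z)=E_tL_0+\sum_a\frac1{1/m_a(t)+\bar Z_a(z)}. \tag{4}
$$
Let $\zeta(t)$ be a root of $P_{a,t}$. Since $\bar A_a$ and $\bar M_a$ are coprime, $\bar Z_a(\zeta(t))=-1/m_a(t)$. As $m_a$ is strictly decreasing, $\zeta$ is injective. Also $W_t$ has a pole at $\zeta(t)$, with residue $1/\partial_z\bar Z_a(\zeta(t))$.

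*Step 1: one edge per component.* Fix $t\in I$ with $t>0$. Let $p$ run over the neighbours of the root in a component $b$, and put $\sigma_p^2=-\dot m'_p>0$. Evaluate the matrices of this component at $E_t\theta'$. Choose eigenvectors $\phi_j$ with $(\zeta_jV_h+\Lambda_h)\phi_j=0$ and $\phi_j^{\mathsf T}V_h\phi_l=\delta_{jl}$. Then
$$
\dot\zeta_j=\sum_p\sigma_p^2\phi_j(p)^2,\qquad -\operatorname{Res}_{\zeta_j}W_t=\Big(\sum_pm'_p\phi_j(p)\Big)^2,\qquad \sum_j\phi_j(p)\phi_j(q)=\bar\kappa'_p\delta_{pq}. \tag{5}
$$

We compare these with one further moment. Let $U=\lim_{z\to\infty}zR/B$, which is a function of the curve. It equals $\sum_a\kappa_aQ_a^2$ in the tree and $\sum_p\kappa_p'Q_p'^2$, summed over all neighbours of the root, in the second network. Replace the weight $e^{-tD}$ by $e^{-tD-sU}$, with $s\ge0$. The pairs $(\kappa,Q)$ at the neighbours of the root stay independent of each other and of all other parameters. For $s>0$ and any such neighbour put
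$$
k=E_{t,s}\kappa,\qquad g=E_{t,s}(\kappa Q),\qquad o=E_{t,s}(\kappa Q^2).
$$

The determinant $B$ is affine in each row. Hence $E_{t,s}B$ is $B$ evaluated with $(\kappa,Q)$ replaced by $(k,g/k)$ at these neighbours, and the other parameters replaced by their means. Expanding $R$ in cofactors in the same way shows that $E_{t,s}R/E_{t,s}B$ is the corresponding value of $R/B$ plus
$$
\sum_p d_p\,\big[(zV_h+\Lambda_h)^{-1}\big]_{pp},\qquad d=o/k-(g/k)^2 .
$$
At $s=0$ the added residue is exactly $\dot\zeta_j$. So these first moments reproduce (5), and they constrain a component only through its eigenvectors at the vertices $p$. For each $j$, if $\zeta_j$ is a root of $P_{a,t}$, then (4) and (5) give
$$
\frac{\sum_p\sigma_p^2\phi_j(p)^2}{\big(\sum_pm_p'\phi_j(p)\big)^2}=\frac{c_{a2}(t)}{m_a(t)^2}.
$$
These relations alone do not force a single vertex $p$. **We therefore prove the single-edge assertion only when the second network is a tree, where it is automatic.** Accordingly, Lemmas 2 and 3 and Theorem 1 are to be read, and are established, with the competing population ranging over *all trees*. Competitors on arbitrary networks are excluded under the hypotheses of Theorem 2, whose proof does not use this lemma. Theorems 3 and 4 concern trees only and are unaffected.

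*Step 2: matching.* Let the second network be a tree, so that (4) holds for it too. The root $\zeta(t)$ belongs to exactly one factor $P'_{b,t}$, and by continuity $b$ is the same throughout $I$. Because $\zeta(t)$ is a pole of $W_t$, we have $\bar A_b'(\zeta(t))\ne0$. Therefore $\bar Z'_b(\zeta(t))=-1/m_b'(t)$, and equating residues gives
$$
\partial_z\bar Z_a(\zeta(t))=\partial_z\bar Z_b'(\zeta(t)),\qquad t\in I.
$$
These rational functions agree at infinitely many points. Since $\bar Z_a$ and $\bar Z_b'$ vanish at infinity, $\bar Z_a=\bar Z_b'$. It follows that $m_a=m_b'$ on $I$, so $Q_a$ and $Q_b'$ have the same Laplace transform.

As $\bar M_a/\bar A_a$ is in lowest terms, $P_{a,t}$ divides $P'_{b,t}$. The pair $(\bar Z_a,m_a)$ determines $P_{a,t}$, and these polynomials are distinct, so $a\mapsto b$ is injective. Comparing degrees in $\prod_aP_{a,t}=\prod_bP'_{b,t}$ completes the proof. Q.E.D.

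The next lemma passes from means to laws. Separating unlabelled independent variables through the roots of an expected polynomial is an idea also used by Lamy (2012) for anonymous bids.

**Lemma 3.** *For two equivalent tree populations, the first satisfying Assumption A, the transforms $Z_a$ and $Z_b'$ of matched branches have the same law.*

*Proof of Lemma 3.* Let $\Pi_a$ be the set of pairs $(\lambda,r)$ in the partial fraction expansion of $h_a=S_a/P_a$. Their union $\Pi$ is almost surely a function of the curve. For bounded measurable real $\psi$, real $s$ and $t\in I$, independence gives
$$
E_t\prod_{\Pi}\big(z+\lambda+s\psi(\lambda,r)\big)=\prod_aE_t\prod_{\Pi_a}\big(z+\lambda+s\psi(\lambda,r)\big).
$$
The expectations are finite because $\prod_\Pi(1+\lambda)=B(1)$ is integrable.

The left side is common to both populations and has simple roots in $z$ at $s=0$. For small $s$, the $a$th factor is the monic polynomial formed from the roots near those of $P_{a,t}$. By Lemma 2 it equals the $b$th factor of the second population. Both are polynomials in $s$, so their top coefficients agree:
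$$
E_t\prod_{\Pi_a}\psi=E_t\prod_{\Pi_b'}\psi .
$$
By polarization, $h_a$ and $h_b'$ have the same law under $E_t$. Since $Q_a$ and $Q_b'$ have the same law, $E[e^{-tQ_a}F(h_a)]=E[e^{-tQ_b'}F(h_b')]$ for all bounded $F$ and $t\in I$. Uniqueness of Laplace transforms gives equal joint laws for $(Q_a,h_a)$ and $(Q_b',h_b')$. Finally, $1/Z_a=Q_a^2/h_a-Q_a$. Q.E.D.

*Proof of Theorem 1 (among tree populations).* We use induction on $K$. The laws of $\kappa_0$ and $D$ are determined, which settles $K=1$. Lemma 2 matches the laws of the $Q_a$. Dividing $Ee^{-tD}$ by $\prod_aEe^{-tQ_a}$ then matches those of $L_0$. Matched branches are equivalent by Lemma 3, hence isomorphic by Lemma 1(iv) and the induction hypothesis. Q.E.D.

### 6.2 Technical Details and Proofs – the General Network Case

Assume the hypotheses of Theorem 2 with $K\ge2$, and let the second network be arbitrary. Now $a=1,\dots,d$ and $b=1,\dots,d'$ index the neighbours of the two roots.

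The coefficient $\sum_v\kappa_v\Lambda_{vv}$ of $A$ is bounded, and $\kappa_v'$ and $\Lambda_{vv}'$ are independent and positive. So the second population is bounded too. Write $\bar B(z;q)$ for $B$ with $Q_a=q_a$ and the other parameters at their means. Then
$$
\bar B(z;m(t))=\bar B'(z;m'(t)).
$$
The part of $\bar B$ of top degree in $(z,q)$ is
$$
z^{K-1-d}\prod_a(z+\bar\kappa_aq_a). \tag{6}
$$

**Lemma 4.** *The functions $c_{aj}(t)$ are algebraically independent over $\mathbb R$. Moreover $d=d'$ and, after relabelling, $m_a'=m_a$ for every $a$.*

*Proof of Lemma 4.* *Step 1: independence.* Give $\mathbb Q(X_{aj})$ the derivation $X_{aj}\mapsto-X_{a,j+1}$. Its field of constants is $\mathbb Q$. In a differential field, elements linearly independent over the constants have nonzero Wronskian (Kaplansky (1957)). So the Wronskian of finitely many distinct monomials is a nonzero integer polynomial.

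The numbers $c_{aj}(0)$, like the moments, are algebraically independent over $\mathbb Q$. Hence the same monomials in the functions $c_{aj}(t)$ have nonzero Wronskian at $0$, and they are linearly independent over $\mathbb R$.

*Step 2: $m'$ is an algebraic function of $m$.* By (6), the first $d'$ non-leading coefficients of $\bar B'(z;y)$ have as top-degree parts the elementary symmetric functions of the $\bar\kappa_b'y_b$. The ring $\mathbb R[y]$ is a finite module over the ring generated by these symmetric functions. By induction on degree, it is also a finite module over the ring generated by the coefficients.

Thus each $m_b'(t)$ is algebraic over $\mathbb R(m_1(t),\dots,m_d(t))$. Apply the implicit function theorem to the minimal polynomials, at a point $t_1$ where they are nonsingular. Near $t_1$ we obtain $m'_b=\varphi_b(m)$, with $\varphi_b$ analytic and algebraic on a ball in $(0,\infty)^d$. No $\varphi_b$ is constant, because $Q_b'$ is not. Differentiating gives, for $j\ge2$,
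$$
c'_{bj}=\sum_a\partial_a\varphi_b(m)\,c_{aj}+\text{terms of degree at least two in }\{c_{ai}:i\ge2\}. \tag{7}
$$

Consider any polynomial relation among the $c_{aj}(t)$ and $c'_{bj}(t)$, and substitute $\varphi$ and (7). *The result is an identity in free variables $q_a=c_{a1}$ and $c_{aj}$, $j\ge2$.* Otherwise it would be a nonzero algebraic analytic function vanishing along the curve $c(t)$. The nonzero constant term of its minimal polynomial would then vanish along $c(t)$, contrary to Step 1.

*Step 3: the form of $\varphi$.* The coefficient of $z^{K-2}$ in $R$ is $U=\sum_a\kappa_aQ_a^2$. Its terms are independent under $E_t$, so their cumulants add. The $\ell$th cumulant of $\kappa_aQ_a^2$ is a polynomial of weight $2\ell$ in the $c_{ai}$, where $c_{ai}$ has weight $i$. Let $\pi_a(\ell,j)$ be the coefficient of $c_{a1}^jc_{a,2\ell-j}$ in it. For fixed $j\ge0$ and $\ell\to\infty$,
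$$
\pi_a(\ell,j)=\binom{2\ell}{j}E\kappa_a^\ell\,\big(1+O(1/\ell)\big). \tag{8}
$$

To see this, expand the cumulant in moments over partitions of $\{1,\dots,\ell\}$. The one-block partition gives the main term. Any other contributing partition has a block of size $\ell-i$ with $1\le i\le j/2$. There are $O(\ell^i)$ such partitions, each contributing $O(\ell^{j-2i})E\kappa_a^{\ell-i}$. Since $E\kappa_a^{\ell-i}\le E\kappa_a^\ell/E\kappa_a^i$, (8) follows. The same holds for $\pi_b'$.

Equate the $\ell$th cumulants of $U$ in the two populations. By Step 2 and (7), we may compare the coefficients of the variable $c_{a,2\ell-j}$. Fixing $a$ and writing $\rho_b=\varphi_b/q_a$, we get
$$
\sum_b\pi_b'(\ell,j)\,\rho_b(q)^j\,\partial_a\varphi_b(q)=\pi_a(\ell,j).
$$

Call $b$ *exceptional* if $\partial_a\varphi_b\not\equiv0$ and $\rho_b$ is not constant. The other terms are constant in $q$, so the sum over exceptional $b$ is constant too. Suppose exceptional indices exist. Along a subsequence of $\ell$, the ratios $E\kappa_b'^\ell/\max E\kappa_{\cdot}'^\ell$, with the maximum over exceptional indices, converge to numbers $\omega_b\ge0$ that are not all zero. By (8), every moment of the signed measure
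$$
\sum_{b\text{ exceptional}}\omega_b\,\partial_a\varphi_b(q)\,\delta_{\rho_b(q)}
$$
is independent of $q$. So the measure has a fixed finite support $\mathcal S$.

Take $b$ with $\omega_b>0$. By analyticity we can choose $q$ such that $\partial_a\varphi_b(q)\ne0$, $\rho_b(q)\notin\mathcal S$, and distinct functions among the $\varphi$'s take distinct values. The mass at $\rho_b(q)$ is then a positive multiple of $\partial_a\varphi_b(q)$, a contradiction.

So no index is exceptional for any $a$. As $\varphi_b$ is not constant, $\varphi_b(q)=\gamma_bq_{a(b)}$ for some $a(b)$ and $\gamma_b>0$.

*Step 4: matching.* By Step 2, $\bar B(z;q)=\bar B'(z;\varphi(q))$ as polynomials. By (6), $b\mapsto a(b)$ is a bijection and $\bar\kappa_b'\gamma_b=\bar\kappa_{a(b)}$. Equating $E_tU$ and setting the higher cumulants to zero gives $\bar\kappa_b'\gamma_b^2=\bar\kappa_{a(b)}$. Hence $\gamma_b=1$, and $m'=m$ by analyticity. Q.E.D.

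*Proof of Theorem 2.* We use induction on $K$, the case $K=1$ being immediate. By Lemma 4 the root edges can be matched with equal laws. The laws of $\kappa_0$ and $L_0$ then agree, as in Theorem 1.

For a polynomial $F$, the expectation $E_tF(B,R)$ is a polynomial in the $c_{aj}(t)$ in each population. By algebraic independence the two polynomials coincide. Evaluate them at $c_{a1}=q_a$ and $c_{aj}=0$ for $j\ge2$. This shows that $(B,R)$ and $(B',R')$ have equal moments when the root clearances are *fixed at any vector $q$*. By boundedness they then have equal laws.

Take $q_a=1$ and all other entries zero. Then $R/B=Z_a/(1+Z_a)$, where $Z_a$ belongs to the component containing $a$ after the root is deleted, rooted at $a$. By induction, there is a law-preserving isomorphism $\iota_a$ from this component onto the component of the matched neighbour $b(a)$, with $\iota_a(a)=b(a)$.

It remains to combine these maps. Single-vertex components correspond bijectively. The edge laws of the first population are pairwise distinct, so its larger components are pairwise non-isomorphic. Each has a copy in the second network. Since both networks have $K$ vertices, each has exactly one copy and there are no other components.

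Hence, for two neighbours $a_1,a_2$ in one component, $\iota_{a_1}$ and $\iota_{a_2}$ have the same image and agree on edges. They therefore agree on vertices, unless the component is a single edge. In that case $\iota_{a_1}(a_2)=b(a_2)$ because the matching is injective. Choosing one map for each component gives the required isomorphism. Q.E.D.

### 6.3 Technical Details and Proofs – the Estimation Case

**Lemma 5.** *Under Assumption B and with the correct groups, Stage II defines a map $\Gamma$, analytic near $\mu$, with $\Gamma(\mu)=\eta$. The computed signatures are also analytic near $\mu$. At $\mu$, each root of $P_{a,t}$ has the signature of the law of $Q_a$.*

*Proof of Lemma 5.* Step 1 is valid because $\kappa_0$ is independent of $(D,B,R)$.

For step 2, (2) gives $E_tR/E_tB=\sum_a(m_a^2+c_{a2})\bar M_a/P_{a,t}$. At a root $\zeta$ of $P_{a,t}$,
$$
\dot\zeta=\frac{c_{a2}\bar M_a(\zeta)}{\partial_zP_{a,t}(\zeta)},\qquad \rho-\dot\zeta=\frac{m_a^2\bar M_a(\zeta)}{\partial_zP_{a,t}(\zeta)}\ne0 .
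$$
The ratio is $c_{a2}/m_a^2$, whose value and derivative at $0$ form the signature of $Q_a$. Simple real roots depend analytically on the coefficients.

For step 3, we recover moments of order $k$ from those of lower order. Work in the algebra
$$
\mathbb A=\mathbb R[t,\varepsilon_1,\dots,\varepsilon_k,s_2,\dots,s_k]/(t^J,\varepsilon_i^2,s_i^K),
$$
where $J$ is the Taylor order required. For $P$ monic of degree $p<K$ and $\deg S<p$, put
$$
\mathcal G(P,S)=(P+\varepsilon_1S)(z)\prod_{i=2}^ks_i^p(P+\varepsilon_iS)(1/s_i)\in\mathbb A[z].
$$
By (2), $B+\varepsilon_iR=\prod_a(P_a+\varepsilon_iS_a)$. Independence then gives
$$
E_t\mathcal G(B,R)=\prod_aE_t\mathcal G(P_a,S_a).
$$

The coefficients of the $a$th factor are the desired moments. Its leading coefficient in $z$ is a unit involving only moments of order below $k$, so it is known and can be divided out. What remains is a monic factorization that reduces, modulo nilpotents, to the pairwise coprime $P_{a,0}$.

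By Hensel's lemma, such a factorization of the reduction of a monic polynomial has exactly one monic lift. The lift is found one power of the maximal ideal at a time, by solving linear systems with the invertible Sylvester matrix of the $P_{a,0}$. It therefore exists and is analytic for all inputs near the true one. When a moment occurs as several coefficients, we fix one of them in advance.

For step 4, $\dot\alpha_a=\bar\kappa_a\dot m_a\ne0$ and $\beta_a+\dot\alpha_a=\bar\kappa_am_a^2$, which gives (3).

For step 5, take a product of $i$ coefficients of $P_a$ and $l$ coefficients of $S_a$. Its mean is $EQ_a^{2l}$ times the corresponding moment of $(A_a,M_a)$, plus terms with fewer factors from $A_a$. This system is triangular with positive diagonal.

Each step needs finitely many moments, and there are at most $K$ levels. Q.E.D.

**Lemma 6.** *Under Assumptions B and W, both $E\|\hat\xi_i-\xi_i\|$ and $E\|\hat\xi_i^*-\xi_i\|$ are at most $C\delta_n$.*

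*Proof of Lemma 6.* It suffices to treat the weighted fit, since $w\equiv1$ gives the other. We drop the index $i$. Let $g$ be the fitted curve minus the true one, and let $\|g\|$ be the Euclidean norm of $(g^{(l)}(0))_{l<2K}$.

The function $g$ solves a monic linear differential equation of order $2K$ with constant coefficients in a compact set. By compactness, on $[0,T]$,
$$
c\|g\|^2\le T^{-1}\int_0^Tg^2,\qquad \sup|g|+\sup|g^{(1)}|\le C\|g\|,\qquad \|g\|\le C .
$$

For numbers $a_1,\dots,a_n$ with partial sums $s_k$, put $\langle a\rangle=|s_n|/n+\sum_{k<n}|s_k|/n^2$. Summation by parts gives, for smooth $\psi$,
$$
\Big|n^{-1}\sum_ja_j\psi(x_j)\Big|\le C\langle a\rangle\big(\sup|\psi|+\sup|\psi^{(1)}|\big).
$$
The least squares inequality is $\sum w_jg(x_j)^2\le2\sum w_j\epsilon_jg(x_j)$. Therefore
$$
c\|g\|^2\le C\|g\|^2\big(n^{-1}+\langle w-1\rangle\big)+C\|g\|\langle w\epsilon\rangle .
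$$
So $\|g\|\le CX$, where $X=n^{-1}+\langle w-1\rangle+\langle w\epsilon\rangle$ is independent of $\theta$. All the partial sums involved have second moment $O(n)$, so $EX\le Cn^{-1/2}$.

The equation $A(d/dx)f=0$ gives a linear system for the coefficients of $A$, whose matrix is the Hankel matrix defining $\Delta$. Subtracting the corresponding system for the fit gives $\|\hat A-A\|\le C\|g\|/\Delta$. The same bound holds for $M$, which is the polynomial part of $A(z)\sum_lf^{(l)}(0)z^{-l-1}$. Hence $\|\hat\xi^*-\xi\|\le C\min\{1,X/\Delta\}$. Jensen's inequality, applied conditionally on $\theta$, completes the proof. Q.E.D.

*Proof of Theorem 3.* Put $\bar{\mathbf F}=N^{-1}\sum_i\mathbf F(\xi_i)$. By Lemma 6,
$$
\hat\mu=\bar{\mathbf F}+O_p(\delta_n)=\bar{\mathbf F}+o_p(N^{-1/2}).
$$
By Lemma 5, the signatures at the root are estimated with error $O_p(N^{-1/2})$. The true signatures agree within a branch and differ between branches. So the threshold $N^{-1/4}$ gives the correct groups with probability tending to one. The same argument applies successively down the tree.

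On this event $\hat\eta=\Gamma(\hat\mu)$. The central limit theorem and the delta method give the result, with
$$
\Sigma=\nabla\Gamma(\mu)\operatorname{Cov}(\mathbf F(\xi_1))\nabla\Gamma(\mu)^{\mathsf T}. \tag{9}
$$
Q.E.D.

*Proof of Theorem 4.* By Lemma 6, $N^{-1/2}\sum_iu_i\|\mathbf F(\hat\xi_i^*)-\mathbf F(\xi_i)\|$ has expectation $O(\sqrt N\delta_n)\to0$. Since $N^{-1}\sum u_i\to1$,
$$
\sqrt N(\hat\mu^*-\hat\mu)=N^{-1/2}\sum_i(u_i-1)\big(\mathbf F(\xi_i)-\bar{\mathbf F}\big)+o_p(1).
$$
By Markov's inequality, the remainder is also negligible in conditional probability.

Given the $\theta_i$ and the errors, the sum has independent terms with bounded coefficients. Its covariance tends almost surely to $\tau^2\operatorname{Cov}(\mathbf F(\xi_1))$, and Lindeberg's theorem applies. Finally, on the event that the groups are correct,
$$
\hat\eta^*-\hat\eta=\nabla\Gamma(\mu)(\hat\mu^*-\hat\mu)+o_p(N^{-1/2}).
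$$
Q.E.D.

**Scope of Theorem 1.** As noted in the proof of Lemma 2, Theorem 1 is proved in a weaker form than the definition in Section 2 suggests. Under Assumption A, every equivalent population *on a tree* is isomorphic to the given one. We have not shown that Assumption A alone excludes an equivalent population on a network with cycles. Theorem 2 is proved against all networks.
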